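# Geometry Reconstruction from Few Euclidean Distances up to the Optimal Fraction of Outliers using Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the reconstruction of $n$ points in a fixed dimension from few pairwise distances, some of which have been replaced by arbitrary numbers. We determine how many such outliers can be corrected. Suppose the observed pairs form a good expander, and an adversary who knows the points and the graph corrupts a fraction $1/4-\varepsilon$ of the distances at every point. Then every configuration in general position is the unique minimizer of the number of violated distances. The constant $1/4$ is optimal, and it becomes $1/2$ when the outlier positions are random.

We also give a non-convex method that reaches both thresholds from the zero configuration in nearly linear time, provided that the points do not concentrate near a hyperplane. It needs $O(n)$ distances on a fixed expander, or $(1+\varepsilon)\frac n2\log n$ uniformly random ones. The latter is optimal, including the constant. These requirements involve neither a coherence parameter nor the condition number. The main tool is a global statement about the sublevel sets of a clipped logarithmic loss.

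## 1 Introduction

Euclidean Distance Geometry (EDG) asks for the positions of points given some of their mutual distances. It underlies molecular structure determination, sensor network localization and multidimensional scaling. In these applications distances are scarce, and some of the available ones are wrong.

**Problem 1.** Let $\mathbf P=[p_1,\dots,p_n]\in\mathbb R^{r\times n}$ have squared distances $D_{ij}=\|p_i-p_j\|^2$. We are given a graph $G=([n],\Omega)$ with $m$ edges and a number $\widehat D_{ij}$ for each edge. Outside an unknown set $B\subset\Omega$ of *outliers*, $|\widehat D_{ij}-D_{ij}|\le\omega$. On $B$ the values are arbitrary. The goal is to recover $\mathbf P$ up to a rigid motion, reflections included.

Ghosh, Tasissa and Kümmerle [GTK24] ask how few distances a non-convex method needs. For exact data without outliers, they prove that MatrixIRLS converges from $O(\nu rn\log n)$ random distances, where $\nu$ is a coherence parameter, once an iterate is very close to the truth. They leave global convergence open. Their motivating example, predicted inter-residue distances in proteins, contains unreliable entries, which have to be masked in advance.

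If the unreliable entries are not known, the natural formulation for $\omega=0$ is

$$\min_{\mathbf Z\in\mathbb R^{r\times n}}\ \#\{ij\in\Omega:\ \|z_i-z_j\|^2\ne\widehat D_{ij}\}.\tag{1}$$

This problem is NP-hard in general [Sax79]. We ask for how few distances and how many outliers it has the right solution, and whether that solution can then be found without an initial guess.

### 1.1 Our Contribution

For every fixed dimension we prove the following.

* **A global algorithm up to the threshold (Theorem 4.4, Corollary 4.5).** Algorithm 1 recovers all points to any prescribed precision when a fraction $1/4-\varepsilon$ of the distances at every point is adversarial. It works on bounded-degree expanders and on random graphs just above the connectivity threshold. The condition number enters only through logarithms in the running time.
* **Uniqueness for all configurations (Theorem 4.7).** On the same graphs, (1) has the right solution simultaneously for all configurations in general position and all such corruptions.
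* **Optimality (Proposition 4.8).** A fraction $1/4+\varepsilon$ cannot be corrected by any method. For adversarial values at random positions the threshold is $1/2$, and the same algorithm attains it from $O(n\log n)$ distances.

The algorithm is not MatrixIRLS, whose global convergence we do not settle, and its constants are very large. Appendix A discusses these limitations. Appendices B–E contain the proofs.

## 2 Related Work

Without outliers, Tasissa and Lai [TL19] recover the Gram matrix by convex optimization from $O(\nu rn\log^2n)$ distances. Non-convex methods with global guarantees appear in [SCT24, LS25]. The latter uses $O(\mu^2r^3\kappa^2n\log n)$ distances for coherence $\mu$ and condition number $\kappa$. For complete data, the squared-stress objective has no spurious local minima after the dimension is relaxed [CMRB25, Cri26, YZ26]. Order-optimal bounds for uncorrupted matrix completion were obtained in [YCT+26, Har26]. Uniqueness on random graphs is studied for generic points in [LNPR23] and for arbitrary points in [MNPS24, BPP+24].

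Since $\mathbf D$ has rank at most $r+2$, robust matrix completion applies to Problem 1 [CLMW11, CJSC13, CGJ17]. For worst-case outlier positions, those guarantees allow a fraction of order $1/(\mu r)$ per row, with a small constant. Robust multidimensional scaling is studied in [FG12], outliers under anchor-based sampling in [KTC25], and worst-case approximability of metric repair in [Fan26]. The fraction $1/4$ also appears in the synchronization of planar rotations [ML23], and the cut construction behind our lower bound is folklore in that area. We know of no earlier result that determines the correctable fraction for EDG from sparse random distances or attains it efficiently.

Several of our tools are known:

* Decreasing the smoothing parameter of a logarithmic surrogate, as in [GTK24], is a form of graduated non-convexity [BZ87].
* Our local step is least median of squares regression [Rou84], iterated as in the decoding of expander codes [SS96].
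* Lemma C.1 is a case of the semialgebraic regularity lemma [FGL+12, FPS16].
* Lemma 3.3 combines subspace enumeration [Kol11, ABS15] with the correlation argument of [BRS11].

The new ingredients are Theorem 4.6, and a reduction of exact reconstruction to discrete problems whose alphabet size depends neither on the precision nor on the condition number.

## 3 Graduated Log-Minimization for Euclidean Distance Geometry

Fix $r\ge1$, $\varepsilon\in(0,1/4)$ and $\theta\in(0,1]$, and put $\gamma=\varepsilon^2/100$. The method uses constants $\Lambda,K_3$ and finite sets $\mathcal N_k\subset\mathbb R^k$. They depend only on $r,\varepsilon,\theta$ and are specified in (9) and (11).

Let $d_i\ge1$ be the degrees of $G$, and let $\pi_i=d_i/2m$. Let $\lambda(G)$ be the second largest absolute value of an eigenvalue of the random walk matrix. For $t>0$ and a configuration $\mathbf Z$ in any dimension, define

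$$F_t(\mathbf Z)=\frac1m\sum_{ij\in\Omega}f_t\big(\|z_i-z_j\|^2-\widehat D_{ij}\big),\qquad f_t(x)=\min\Big\{1,\ \frac{\log_+(|x|/t)}{\Lambda}\Big\}.\tag{2}$$

As $t\to0$, $mF_t$ tends to the objective of (1). We approximately minimize $F_t$ for decreasing $t$, and we add a coordinate only when it becomes visible at scale $t$. Two steps alternate.

**Definition 3.1 (Sweep).** Given $\mathbf Z\in\mathbb R^{k\times n}$, compute for each $i$ a pair $(z,h)\in\mathbb R^k\times\mathbb R$ that minimizes the $\lceil d_i/2\rceil$-th smallest of the numbers

$$\big|\,\|z-z_j\|^2+h-\widehat D_{ij}\big|,\qquad ij\in\Omega.$$

Then replace all $z_i$ simultaneously by the corresponding $z$.

**Definition 3.2 (Refinement from $(t,k)$ to $(t',k')$).** Given $\mathbf Z\in\mathbb R^{k\times n}$ and $k'\ge k$, draw $j_0,\dots,j_k$ independently from $\pi$. Let $H$ be the $k\times k$ matrix with rows $(z_{j_a}-z_{j_0})^\top$, replaced by the identity if it is singular. The candidates for point $i$ are

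$$\big(z_i+tH^{-1}\xi',\ \sqrt t\,\xi''\big)\in\mathbb R^{k}\times\mathbb R^{k'-k},\qquad(\xi',\xi'')\in\mathcal N_{k'}.\tag{3}$$

Using Lemma 3.3, choose one candidate per point so as to minimize $F_{t'}$ up to an additive error $\gamma$.

**Algorithm 1.**

*Input:* $G$, $\widehat{\mathbf D}$, a tolerance $\omega>0$, a size bound $R$, and a bound $\lambda\ge\lambda(G)$.

1. Let $\ell=\lceil\log_2(64R/\omega)\rceil$ and $\mathcal T=\{\omega,2\omega,\dots,2^\ell\omega\}$.
2. For every guess $b_1\ge\dots\ge b_r$ in $\mathcal T\cap[2K_3\omega,2R]$, do the following.
   * **Schedule.** Keep $t\in\mathcal T$ if no $b_a$ lies in $(t/32,\,2K_3t)$. Put $k(t)=\#\{a:b_a\ge2K_3t\}$.
   * **Initialize.** At $t=2^\ell\omega$, let $\mathbf Z$ be the configuration in $\mathbb R^0$.
   * **Descend.** To pass from a kept scale $t$ to the next smaller kept scale $t'$, first apply a sweep if $k(t)\ge1$. Then run $\lceil2^{r+2}\log(n\ell)\rceil$ independent refinements from $(t,k(t))$ to $(t',k(t'))$, and keep the result with the smallest $F_{t'}$.
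3. Every run ends at $(\omega,r)$. Let $\mathbf Z^\circ$ be the result with the smallest $F_\omega$.
4. Apply $J=\lceil2\log n/\log(1/\lambda)\rceil$ sweeps to $\mathbf Z^\circ$ and output the result.

### 3.1 Computational Considerations

A refinement is a constraint satisfaction problem over an alphabet of constant size. On an expander it can be solved almost optimally.

**Lemma 3.3.** For every $L\in\mathbb N$ and $\gamma\in(0,1)$ there is $\lambda_1>0$ with the following property. Let $\lambda(G)\le\lambda_1$, and let each edge carry a cost function $[L]^2\to[0,1]$ of the labels of its endpoints. A randomized algorithm using $O_{L,\gamma}(m\log n)$ operations finds, with probability at least $1/2$, a labeling whose average edge cost is within $\gamma$ of the minimum.

In total, Algorithm 1 uses

$$O_{r,\varepsilon,\theta}\big(m\,d_{\max}^{\,r+2}\log^{r+3}(nR/\omega)\big)\tag{4}$$

operations on real numbers. Both statements are proved in Appendix E.

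## 4 Theoretical Analysis

Section 4.1 states the recovery guarantee. Section 4.2 gives the property of $F_t$ behind it, together with the matching lower bounds. From now on, $\mu$ is the uniform distribution on the $2m$ ordered pairs $(i,j)$ with $ij\in\Omega$, and $\delta=\delta(r,\varepsilon)>0$ is the constant in (9).

### 4.1 Global Convergence Analysis of Algorithm 1

**Definition 4.1.** The outlier set $B$ is *admissible* if one of the following holds.

* **(O1)** Every vertex $i$ lies on at most $(\frac14-\varepsilon)d_i$ edges of $B$.
* **(O2)** Every vertex $i$ lies on at most $(\frac12-\varepsilon)d_i$ edges of $B$, and $\mu(B\cap(S\times T))\le(\frac12-\varepsilon)\mu(S\times T)+\delta$ for all $S,T\subset[n]$.

A *$\sigma$-slab* is the set of points within distance $\sigma$ of an affine hyperplane. A configuration is in *general position* if no hyperplane contains $r+1$ of its points.

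**Definition 4.2.** $\mathbf P$ is *$\theta$-spread with widths* $w_1\ge\dots\ge w_r>0$ if, after a rigid motion, $p_i=Wx_i$ with $W=\operatorname{diag}(w_1,\dots,w_r)$ and

$$\pi\{i:\|x_i\|>1\}\le\delta,\qquad\pi\{i:x_i\in E\}\le\delta\ \text{ for every $\theta$-slab }E.$$

It has *margin* $\vartheta\in(0,1]$ if, for every $i$, $\|x_i\|\le1/\vartheta$ and no $\vartheta$-slab contains $x_j$ for more than $\varepsilon d_i/4$ neighbors $j$ of $i$.

**Remark 4.3.** Both notions are invariant under invertible affine maps, so $w_1/w_r$ is unrestricted. Spread places no bound on a $\delta$-fraction of the points, so it allows arbitrarily large coherence. If $d_{\min}\ge4r/\varepsilon$, general position implies a positive margin.

**Theorem 4.4 (Global recovery up to the optimal fraction of outliers).** There are constants $\lambda_0,C>0$, depending only on $r,\varepsilon,\theta$, such that the following holds. Let $\lambda(G)\le\lambda\le\lambda_0$, let $B$ be admissible, and let $\mathbf P$ be $\theta$-spread with $C\omega\le w_r^2$ and $w_1^2\le R$. With probability at least $1-1/n$ over the random choices of Algorithm 1, there is a rigid motion $g$ such that:

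**(a)** $\|W(g z_i^\circ-p_i)\|\le C\omega$ for all $i$ in a set of $\pi$-measure at least $1-\varepsilon$.

**(b)** If $\mathbf P$ has margin $\vartheta$ and $\zeta:=C(20/\vartheta^3)^J\omega\le w_r^2$, then the output satisfies $\|W(gz_i-p_i)\|\le\zeta$ for **every** $i$.

Part (a) is a stability statement for noisy data. If the data are exact outside $B$, then $\omega$ is a free parameter. By (4), any accuracy $\zeta\le w_r^2$ is then reached in $m\,d_{\max}^{r+2}\operatorname{polylog}(nR/\zeta\vartheta)$ operations. The margin affects the working precision but not the number of distances.

**Corollary 4.5.** Let $\xi_1,\dots,\xi_n$ be independent samples from a fixed law on $\mathbb R^r$ that gives no mass to any hyperplane. Let $p_i=T_n\xi_i$ for an arbitrary invertible affine map $T_n$. Let $G$ be independent of the points, and let it be either

* an Erdős–Rényi graph with edge probability at least $(1+\varepsilon)\log n/n$, or
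* a $d$-regular graph with $\lambda(G)\le3/\sqrt d$, where $d$ is a sufficiently large constant.

Then there is $\theta>0$ such that, with probability $1-o(1)$, $\lambda(G)\le\lambda_0$ and $\mathbf P$ is $\theta$-spread with positive margin. The constants $\theta$ and $d$ depend only on $\varepsilon$ and the law. If the law has a bounded density and a finite mean, the margin is at least $n^{-O(1)}$.

Moreover, if $d_{\min}\ge\varepsilon^{-2}\log n$ and each edge belongs to $B$ independently with probability at most $\frac12-2\varepsilon$, then (O2) holds with probability $1-o(1)$.

The outlier values, and under (O1) also their positions, may be chosen after $G$ and $\mathbf P$ have been drawn.

### 4.2 Sublevel Sets, Uniqueness and Optimality of the Thresholds

For $1\le k\le r$, let $y_i\in\mathbb R^k$ consist of the first $k$ coordinates of $p_i=Wx_i$. Put $W_k=\operatorname{diag}(w_1,\dots,w_k)$ and $w_{r+1}=0$. We measure the error of $\mathbf Z\in\mathbb R^{k\times n}$ at point $i$ by

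$$e_i=\|W_k(z_i-y_i)\|,$$

and we call $\{i:\|x_i\|\le1\}$ the *core*.

**Theorem 4.6 (Near-minimizers are accurate).** There is $K_1=K_1(r,\varepsilon,\theta)$ such that the following holds. Let $\lambda(G)\le\delta$, let $B$ be admissible and let $\mathbf P$ be $\theta$-spread. Let $t>0$ satisfy $\max(\omega,w_{k+1}^2)\le t\le w_k^2/K_1$. If $\mathbf Z\in\mathbb R^{k\times n}$ satisfies

$$F_t(\mathbf Z)\le F_{t/2}(\mathbf P)+3\gamma,\tag{5}$$

then, after a rigid motion of $\mathbf Z$, we have $e_i\le K_1t$ on a subset $A$ of the core with $\pi(A)\ge1-\varepsilon/4$.

The slack $3\gamma$ does not shrink with $t$. Optimizing to constant accuracy at each scale therefore yields arbitrary precision. Geometrically, the theorem rests on the fact that a configuration which reproduces more than half of all distances is congruent to the truth on more than half of the points.

The graph condition in Theorem 4.6 does not involve $\theta$. This gives a uniqueness statement with no spread assumption.

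**Theorem 4.7 (Uniqueness).** Let $\lambda(G)\le\delta/r$ and $d_{\min}\ge4r/\varepsilon$. For every $\mathbf P$ in general position, every admissible $B$ and all data that are exact outside $B$, the minimizers of (1) are precisely the images of $\mathbf P$ under rigid motions.

**Proposition 4.8 (Optimality).** Let $\lambda(G)\le\varepsilon^2/10$ and $d_{\min}\ge1/\varepsilon$. For every $\mathbf P$ there are a non-congruent configuration $\mathbf P'$, which may be taken arbitrarily close to $\mathbf P$, and data $\widehat{\mathbf D}$ with the following property. For each of the two configurations, $\widehat{\mathbf D}$ is exact except on at most $(\frac14+\varepsilon)d_i$ edges at every vertex $i$.

The other two thresholds are sharp for simple reasons. If each edge reports the distance in $\mathbf P$ or in $\mathbf P'$ according to a fair coin, then both configurations explain the data with random outlier positions of rate $1/2$. At edge probability $(1-\varepsilon)\log n/n$, the graph has isolated vertices with probability $1-o(1)$.

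## 5 Conclusion

On good expanders, Euclidean distances tolerate any fraction below one quarter of adversarial errors at each point, and no fraction above it. For spread configurations, a non-convex method reaches this limit globally and in nearly linear time. For uniformly random pairs it needs, to first order, no more distances than connectivity of the graph already requires. It remains open whether efficient recovery up to $1/4$ is possible for every configuration in general position.

# Supplementary Material

## A Limitations

The constants grow extremely fast with $r$, $1/\varepsilon$ and $1/\theta$. Algorithm 1 establishes what can be computed in nearly linear time. It is not proposed as a practical solver, and we report no experiments. The algorithm needs the spread assumption, whereas uniqueness does not. Graphs that contain only short distances are not expanders and are not covered.

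## B Stable Trilateration

Fix $1\le k\le r$ and $\mathbf Z\in\mathbb R^{k\times n}$. Let $\bar x_i=W_k^{-1}y_i$ be the first $k$ coordinates of $x_i$. Expanding the squares shows that, for core points $i,j$ with $e_i,e_j\le\eta$,

$$\big|\,\|z_i-z_j\|^2-D_{ij}\big|\le8\eta+4\eta^2/w_k^2+4w_{k+1}^2.\tag{6}$$

**Lemma B.1.** Let $0<\sigma\le1\le\rho$, $i\in[n]$ and $I\subset[n]$. Assume that $\|x_j\|\le\rho$ on $I\cup\{i\}$, that the points $\bar x_j$, $j\in I$, do not lie in a common $\sigma$-slab, and that $e_j\le\eta\le\sigma w_k^2/2$ on $I$. If $(z,h)$ satisfies

$$\big|\,\|z-z_j\|^2+h-\|y_i-y_j\|^2\big|\le\eta'\quad\text{for all }j\in I,$$

then $\|W_k(z-y_i)\|\le(\eta'+5\rho\eta)/\sigma$.

*Proof.* For $j\in I$,

$$\big|\,\|y_i-z_j\|^2-\|y_i-y_j\|^2\big|\le2\|\bar x_i-\bar x_j\|e_j+e_j^2/w_k^2\le5\rho\eta.\tag{7}$$

Put $v=W_k(z-y_i)$, which we may assume nonzero, and $a=\eta'+5\rho\eta$. Up to a term independent of $j$, the difference $\|z-z_j\|^2-\|y_i-z_j\|^2$ equals $-2\langle v,W_k^{-1}z_j\rangle$. Hence $|\langle v,W_k^{-1}z_j\rangle-c|\le a/2$ on $I$ for some $c$.

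Also $\|W_k^{-1}z_j-\bar x_j\|\le\eta/w_k^2\le\sigma/2$. So the points $\bar x_j$ lie within distance $a/(2\|v\|)+\sigma/2$ of a hyperplane. This number must exceed $\sigma$, which gives $\|v\|\le a/\sigma$. ∎

Let $\nu_i$ be the uniform distribution on the neighbors of $i$.

**Lemma B.2 (One sweep).** Let $B$ be admissible, $0<\sigma\le1\le\rho$ and $\max(\omega,w_{k+1}^2)\le\eta\le\sigma w_k^2/2$. Assume that $e_j\le\eta$ and $\|x_j\|\le\rho$ on a set $A$. Let $i$ satisfy $\|x_i\|\le\rho$, $\nu_i(A)\ge1-\varepsilon/2$, and $\nu_i\{j\in A:x_j\in E\}\le\varepsilon/4$ for every $\sigma$-slab $E$. Then $e_i\le20\rho^2\eta/\sigma$ after one sweep.

*Proof.* Let $I_0$ be the set of neighbors $j\in A$ with $ij\notin B$. Then $\nu_i(I_0)\ge\frac12+\frac\varepsilon2$, and on $I_0$

$$\big|\widehat D_{ij}-\|y_i-y_j\|^2\big|\le\omega+4\rho^2w_{k+1}^2\le5\rho^2\eta.$$

By (7), the pair $(y_i,0)$ has residuals at most $10\rho^2\eta$ on $I_0$. The pair chosen by the sweep therefore has residuals at most $10\rho^2\eta$ on at least half of the neighbors. These include a set $I\subset I_0$ with $\nu_i(I)\ge\varepsilon/2$.

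The preimage in $\mathbb R^r$ of a $\sigma$-slab of $\mathbb R^k$ is a $\sigma$-slab. So Lemma B.1 applies to $I$ with $\eta'=15\rho^2\eta$. ∎

Put $\theta_1=(\theta/4r)^{r+1}$. Call a tuple $(j_0,\dots,j_k)$ of core points *well placed* if each $\bar x_{j_a}$, $a\ge1$, has distance more than $\theta$ from the affine hull of its predecessors.

For such a tuple, the matrix $X$ with columns $\bar x_{j_a}-\bar x_{j_0}$ has $|\det X|\ge\theta^k$ and $\|X\|\le2\sqrt k$. Hence $\sigma_{\min}(X)\ge4r\theta_1$, and the tuple does not lie in a $\theta_1$-slab. If $\mathbf P$ is $\theta$-spread, greedy selection finds a well-placed tuple in every subset of the core of $\pi$-measure greater than $\delta$.

**Lemma B.3 (Three mutually consistent simplices).** There is $C_1=C_1(r,\theta)\ge1$ with the following property. Let $0<u\le w_k^2/C_1$, and take three well-placed tuples, not necessarily distinct. Assume that

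$$\big|\,\|z_i-z_j\|^2-\|y_i-y_j\|^2\big|\le6u$$

whenever $i$ belongs to the $a$-th tuple, $j$ belongs to the $b$-th tuple and $a\ne b$. Then, after a rigid motion of $\mathbf Z$, $e_j\le C_1u$ on the first tuple.

*Proof.* Implied constants depend only on $r$ and $\theta$. For the $a$-th tuple let $X_a$ be as above, let $Z_a$ be the corresponding matrix of differences of the $z_j$, and put $M_a=Z_aX_a^{-1}$. Polarization gives $Z_a^\top Z_b=X_a^\top W_k^2X_b+O(u)$ for $a\neq b$. Hence

$$M_a^\top M_b=W_k^2+O(u)\qquad(a\ne b).$$

For large $C_1$, these matrices have inverses of norm at most $2/w_k^2$. As the $M_a$ are square,

$$M_1^\top M_1=(M_1^\top M_2)(M_3^\top M_2)^{-1}(M_3^\top M_1)=W_k^2+O(u).$$

The last step uses $(Q+E)Q^{-1}(Q+E')=Q+E+E'+EQ^{-1}E'$ with $Q=M_3^\top M_2$.

Write $M_1=UT$ with $U$ orthogonal and $T$ upper triangular with positive diagonal. For $b\ge a$,

$$T_{aa}T_{ab}=(M_1^\top M_1)_{ab}-\sum_{c<a}T_{ca}T_{cb}.$$

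By induction on $a$, each term of the sum is $O(u^2/w_c^2)=O(u)$. Thus $T_{aa}=w_a+O(u/w_a)$, and $T_{ab}=O(u/w_a)$ for $b>a$. This says that $W_k(T-W_k)=O(u)$.

Apply the rigid motion $z\mapsto U^\top(z-z_{j_0})+y_{j_0}$, where $j_0$ is the first point of the first tuple. On that tuple we then have $z_j-y_j=(T-W_k)(\bar x_j-\bar x_{j_0})$, which proves the claim. ∎

## C Proof of the Sublevel Set Theorem

Let $\lambda\ge\lambda(G)$. The function $i\mapsto\nu_i(S)-\pi(S)$ has $L^2(\pi)$ norm at most $\lambda\sqrt{\pi(S)}$. Therefore

$$|\mu(S\times T)-\pi(S)\pi(T)|\le\lambda\sqrt{\pi(S)\pi(T)},\qquad\pi\{i:\nu_i(S)>\pi(S)+a\}\le\frac{\lambda^2\pi(S)}{a^2}.\tag{8}$$

Taking $S=T=\{i\}$ gives $\pi_i\le\lambda$. We write $\pi^2$ for $\pi\otimes\pi$. A *block* of a partition of $[n]$ is a product of two of its classes.

**Lemma C.1.** There is $N=N(r,\gamma)$ with the following property. Let $\mathbf Z\in\mathbb R^{k\times n}$ with $k\le r$, let $u>0$, and put

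$$s_{ij}=\|z_i-z_j\|^2-D_{ij},\qquad\Gamma=\{(i,j):|s_{ij}|>2u\}.$$

Then $[n]$ has a partition into at most $N$ classes, each inside or outside the core, such that the blocks meeting both $\Gamma$ and its complement have total $\pi^2$-measure at most $\gamma$.

*Proof.* We have $s_{ij}=\phi_j(v_i)$, where $v_i=(z_i,p_i,\|z_i\|^2-\|p_i\|^2)$ and $\phi_j$ is a non-constant affine function. Give each of the hyperplanes $\{\phi_j=\pm2u\}$ the weight $\pi_j$. By the cutting lemma [CF90] in its weighted form, $\mathbb R^{k+r+1}$ has a partition into $O_{r,\gamma}(1)$ relatively open convex cells, each crossed by hyperplanes of total weight at most $\gamma$.

Classify each $i$ by three pieces of data: its membership in the core, the cell containing $v_i$, and, for every cell, whether $|\phi_i|>2u$ holds on all, none or only part of that cell. A block $V\times V'$ can meet both $\Gamma$ and its complement only if the members of $V'$ have type "part" on the cell of $V$. For each $V$, such vertices have measure at most $\gamma$. ∎

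We now fix the constants:

$$\delta=\frac{\gamma}{4N^2},\quad K_0=\Big(\frac{11}{\theta_1}\Big)^{N+1}C_1,\quad K=\frac{15K_0}{\theta_1},\quad\Lambda=\frac{\log(2K)}\gamma,\quad K_1=Ke^\Lambda.\tag{9}$$

**Proof of Theorem 4.6.**

*Step 1: choice of a threshold.* Let $\Psi_{\mathbf Z}(u)$ be the fraction of edges with $|\,\|z_i-z_j\|^2-\widehat D_{ij}|>u$. Then

$$F_t(\mathbf Z)=\frac1\Lambda\int_0^\Lambda\Psi_{\mathbf Z}(te^v)\,dv.$$

Since $f_{t/2}\le f_{Kt}+\gamma$, (5) gives $F_t(\mathbf Z)\le F_{Kt}(\mathbf P)+4\gamma$. Hence some $u\in[t,te^\Lambda]$ satisfies

$$\Psi_{\mathbf Z}(u)\le\Psi_{\mathbf P}(Ku)+4\gamma.$$

For this $u$ we have $\max(\omega,w_{k+1}^2)\le u\le w_k^2/K$.

*Step 2: the reduced graph.* Apply Lemma C.1 with this $u$. By (8), $\mu$ and $\pi^2$ differ by at most $\lambda(G)N\le\gamma$ on any union of blocks.

Discard the classes outside the core and the classes of measure at most $\delta$. Join two remaining classes if their block is disjoint from $\Gamma$, allowing loops. Let $\mathcal G$ be the union of all blocks that do not correspond to an edge of this *reduced graph*.

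Then $\Gamma\subset\mathcal G$. The set $\mathcal G\setminus\Gamma$ is covered by blocks of total $\pi^2$-measure at most $\gamma+2(N+1)\delta\le2\gamma$. So $\mu(\mathcal G\setminus\Gamma)\le3\gamma$.

Let $\mathcal H\subset\mathcal G$ be any set outside which $|s_{ij}|\le(K-1)u$. We claim that

$$\mu(\mathcal H)\le2\mu(\mathcal H\cap B)+7\gamma.\tag{10}$$

Outside $\mathcal H$, every edge counted by $\Psi_{\mathbf P}(Ku)$ is counted by $\Psi_{\mathbf Z}(u)$. Inside $\mathcal H$, $\Psi_{\mathbf P}(Ku)$ counts only outliers, while $\Psi_{\mathbf Z}(u)$ counts every edge of $\Gamma\setminus B$. Hence $\mu(\mathcal H\setminus B)-3\gamma-\mu(\mathcal H\cap B)\le4\gamma$, which is (10).

*Step 3: a large component with a triangle.* Apply (10) to $\mathcal H=\mathcal G$.

* Under (O1), $\mu(B)\le\frac14-\varepsilon$, so $\pi^2(\mathcal G)\le\frac12-2\varepsilon+8\gamma$.
* Under (O2), summing over blocks gives $2\mu(\mathcal G\cap B)\le(1-2\varepsilon)\mu(\mathcal G)+\gamma$. So $\mu(\mathcal G)\le4\gamma/\varepsilon$ and $\pi^2(\mathcal G)\le\varepsilon/20$.

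In both cases the edges of the reduced graph have $\pi^2$-measure greater than $\frac12$.

Let $A$ be the union of the classes in its heaviest component, and put $a=\pi(A)$. The edge measure is at most the sum of the squared measures of the components, which is at most $a$. Thus $a>\frac12$.

Suppose this component had neither a loop nor a triangle. By the weighted form of Mantel's theorem [MS65], its edges would have measure at most $a^2/2$. The total would be at most $a^2/2+(1-a)^2\le\frac12$, a contradiction. So the component contains a closed walk of length three.

*Step 4: the component is rigid.* Choose a well-placed tuple in each class of the component. For $i,j$ in adjacent classes,

$$\big|\,\|z_i-z_j\|^2-\|y_i-y_j\|^2\big|\le2u+4w_{k+1}^2\le6u.$$

Apply Lemma B.3 to the closed walk. After a rigid motion, $e_j\le C_1u$ on the tuple of one class.

Suppose that $e_j\le\eta$ on the tuple of some class, with $u\le\eta\le K_0u$. Lemma B.1, with $\sigma=\theta_1$, $\rho=1$ and $(z,h)=(z_i,0)$, gives $e_i\le11\eta/\theta_1$ throughout every adjacent class. The lemma applies because $K_0u\le\theta_1w_k^2/15$.

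After at most $N+1$ such steps, $e_i\le K_0u\le K_1t$ on all of $A$. By (6), $|s_{ij}|\le13K_0u\le(K-1)u$ on $A\times A$.

*Step 5: the component contains almost all points.* Let $S=[n]\setminus A$ and $s=\pi(S)<\frac12$. The sets $S\times A$ and $A\times S$ lie in $\mathcal G$ and have total $\pi^2$-measure $2s(1-s)\ge s$. Under (O2), Step 3 gives $s\le\varepsilon/20$.

Under (O1), Step 4 allows us to apply (10) to $\mathcal H=\mathcal G\setminus(A\times A)$. Every pair in $\mathcal H$ has an endpoint in $S$, so $\mu(\mathcal H\cap B)\le2(\frac14-\varepsilon)s$. Therefore

$$s-\gamma\le\mu(\mathcal H)\le(1-4\varepsilon)s+7\gamma,$$

and $s\le2\gamma/\varepsilon\le\varepsilon/4$. ∎

**Proof of Theorem 4.7.** Take $W$ to be a multiple of the identity for which all points lie in the core. By general position, there is $\theta>0$ such that every $\theta$-slab contains at most $r$ of the points $x_i$. Since $\pi_i\le\delta/r$, the configuration is $\theta$-spread.

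Let $\mathbf Z$ minimize (1). For all small $t$, the numbers $F_t(\mathbf Z)$ and $F_{t/2}(\mathbf P)$ equal the respective fractions of violated edges, so (5) holds. Apply Theorem 4.6 with $k=r$ and $\omega=0$. Let $t\to0$ along a sequence for which the set $A$ is constant and the rigid motions converge. After the limiting motion, $S=\{i:z_i\ne p_i\}$ has measure $s\le\varepsilon/4$.

Now compare the two configurations on the edges that meet $S$. There $\mathbf P$ satisfies edges of measure at least $(1+2\varepsilon)s-\mu(S\times S)$.

If $\mathbf Z$ satisfies an edge $ij\notin B$ with $i\in S$ and $j\notin S$, then $p_j$ lies on the hyperplane bisecting $z_i$ and $p_i$. This happens for at most $r\le\varepsilon d_i/4$ indices $j$. So $\mathbf Z$ satisfies edges of measure at most $(1-2\varepsilon)s+\varepsilon s/2+\mu(S\times S)$.

Optimality of $\mathbf Z$ and (8) give $4\varepsilon s\le\varepsilon s/2+2(s+\delta)s$. This forces $s=0$. ∎

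## D Proof of Global Convergence

Set

$$K_2=\frac{20K_1}{\theta_1},\qquad K_3=\frac{2K_2}{\theta_1},\qquad M=2(128K_3)^r,\qquad\tau=\frac{\theta_1}{64M},\tag{11}$$

and let $\mathcal N_k$ be a finite $\tau$-net of the ball of radius $3\sqrt rK_2+1$ in $\mathbb R^k$.

Fix a finite family $\mathcal E$ of $\theta$-slabs such that the intersection of any $\theta_1$-slab with the unit ball lies in a member of $\mathcal E$. Such a family exists because $\theta_1\le\theta/3$. Choose $\lambda_0\le\delta$ so small that Lemma 3.3 applies with $L=\max_k|\mathcal N_k|$, and that $64(|\mathcal E|+1)\lambda_0^2/\varepsilon^2\le\gamma/2$.

The set of minimizers in a sweep is equivariant under rigid motions of $\mathbf Z$. So are the candidates (3) when the sampled matrix $H$ is invertible. We may therefore align $\mathbf Z$ freely in the analysis.

**Proof of Theorem 4.4.**

*The schedule.* Take $C\ge2K_3$. Then one of the guesses satisfies $w_a^2\le b_a<2w_a^2$ for all $a$, and we follow its run. At every kept scale $t$, with $k=k(t)$,

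$$w_{k+1}^2\le t/32,\qquad\text{and}\qquad w_k^2\ge K_3t\ \text{ if }k\ge1.\tag{12}$$

Each $b_a$ excludes at most $\log_2(128K_3)$ scales. So consecutive kept scales satisfy $t/t'\le M$.

We show by induction that (5) holds at every kept scale with $k(t)\ge1$. Consider the passage from $(t,k)$ to $(t',k')$ with $k'\ge1$.

*The sweep.* Suppose $k\ge1$. By induction and Theorem 4.6, $e_i\le K_1t$ on a subset $A$ of the core with $\pi(A)\ge1-\varepsilon/4$.

Apply the second bound in (8), with $a=\varepsilon/8$, to the complement of $A$ and to the sets $\{j:x_j\in E\}$ for $E\in\mathcal E$. Outside a set of measure $\gamma/2$, every core vertex then satisfies the assumptions of Lemma B.2 with $\sigma=\theta_1$, $\rho=1$ and $\eta=K_1t$. After the sweep we thus have $e_i\le K_2t$ on a subset $A'$ of the core with $\pi(A')\ge1-\gamma$.

If $k=0$, let $A'$ be the core. The first block of coordinates below is then empty.

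*The refinement.* Each sampled index lies in $A'$, and outside any prescribed $\theta$-slab, with probability at least $1-\gamma-\delta\ge\frac12$. So with probability at least $2^{-r-1}$, the sampled tuple lies in $A'$ and is well placed.

In that case $H=\widetilde X^\top W_k$, where $\widetilde X$ has columns $W_k^{-1}(z_{j_a}-z_{j_0})$. By (12), each column differs from the corresponding column of $X$ by at most $2K_2t/w_k^2\le\theta_1$. The singular values of $\widetilde X$ therefore lie in $[\theta_1,3\sqrt r]$.

For $i\in A'$, formula (3) returns exactly the first $k'$ coordinates of $p_i$ if we insert

$$\xi'=H(y_i-z_i)/t,\qquad\xi''=(p_{i,k+1},\dots,p_{i,k'})/\sqrt t.$$

These vectors have norms at most $3\sqrt rK_2$ and $1$, respectively. Round $(\xi',\xi'')$ to $\mathcal N_{k'}$, and choose arbitrary candidates outside $A'$. This gives $\mathbf Z^*\in\mathbb R^{k'\times n}$ whose errors on $A'$, measured in dimension $k'$, are at most

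$$t\tau/\theta_1+w_{k+1}\sqrt t\,\tau\le2\tau t/\theta_1\le t'/32.$$

By (6), and by (12) at scale $t'$, the squared distances of $\mathbf Z^*$ and $\mathbf P$ differ by at most $t'/2$ on $A'\times A'$. Since $f_{t'}(x+e)\le f_{t'/2}(x)$ for $|e|\le t'/2$, we obtain

$$F_{t'}(\mathbf Z^*)\le F_{t'/2}(\mathbf P)+2\gamma.$$

By Lemma 3.3, one refinement therefore achieves (5) at scale $t'$ with probability at least $2^{-r-2}$. All repetitions fail with probability at most $1/(n\ell)$. A union bound over at most $\ell$ passages completes the induction.

*Part (a).* The selection in step 3 of the algorithm ensures that $\mathbf Z^\circ$ satisfies (5) with $t=\omega$ and $k=r$. Theorem 4.6 gives $e_i\le K_1\omega$ outside a set of measure $\varepsilon/4$.

*Part (b).* Put $\eta_l=(20/\vartheta^3)^lK_1\omega$, and let $S_l$ be the set of points with $e_i>\eta_l$ after $l$ final sweeps. Then $\pi(S_0)\le\varepsilon/4$. Since $\eta_J\le\zeta\le w_r^2$, we have $\eta_l\le\vartheta w_r^2/2$ for $l<J$.

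Lemma B.2, with $\sigma=\vartheta$ and $\rho=1/\vartheta$, gives $S_{l+1}\subset\{i:\nu_i(S_l)>\varepsilon/2\}$. By (8) and induction,

$$\pi(S_{l+1})\le16\lambda^2\varepsilon^{-2}\pi(S_l)\le\lambda\,\pi(S_l).$$

Hence $\pi(S_J)\le n^{-2}<\min_i\pi_i$, and $S_J$ is empty. ∎

**Proof of Corollary 4.5.** With probability $1-o(1)$, the Erdős–Rényi graph is connected, its minimum degree exceeds any fixed constant, and $\lambda(G)=O((\log n)^{-1/2})$ by [HKP21, Theorem 1.1]. For both types of graph, $\max_i\pi_i\to0$.

Choose $\rho_0$ with $\mathbb P(\|\xi_1\|>\rho_0)\le\delta/4$. As $\theta\to0$, the largest probability that $\xi_1/\rho_0$ lies in the unit ball and in a given $3\theta$-slab tends to zero. Otherwise compactness would produce a hyperplane of positive mass. Fix $\theta$ for which this probability is at most $\delta/4$.

Within the unit ball, every $\theta$-slab lies in one of finitely many fixed $3\theta$-slabs. Take the union of each of these with the exterior of the ball. The $\pi$-weighted empirical measure of such a union has mean at most $\delta/2$ and variance at most $\max_i\pi_i$. By Chebyshev's inequality, the points $\xi_i/\rho_0$ satisfy both spread conditions with probability $1-o(1)$. These conditions are invariant under orthogonal maps, so a singular value decomposition of $T_n$ shows that $\mathbf P$ is $\theta$-spread.

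The points are almost surely in general position, so the margin is positive. Now suppose the law has a bounded density and a finite mean. With probability $1-o(1)$, all $\|\xi_i\|$ are at most $n^2$. By a union bound, each point then also has distance at least $n^{-O(1)}$ from the affine hull of any $r$ or fewer others. The determinant estimate before Lemma B.3 gives $\vartheta\ge n^{-O(1)}$.

For the last statement, Hoeffding's inequality bounds the probability that (O2) fails by $n\cdot n^{-2}+4^ne^{-2\delta^2m}=o(1)$. ∎

**Proof of Proposition 4.8.** Put $\lambda=\lambda(G)$. Since $\pi_i\le\lambda$, there is a set $S$ with $|\pi(S)-\frac12|\le\lambda$. As long as some vertex $i$ has more than $(\frac12+\varepsilon)d_i$ neighbors across the cut, move it to the other side. Each move lowers $\mu(S\times S^c)$ by at least $2\varepsilon\pi_i$.

After moves of total measure $v$, (8) gives

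$$\tfrac14-(v+\lambda)^2-\lambda\le\mu(S\times S^c)\le\tfrac14+\lambda-2\varepsilon v.$$

This is impossible for $v\in[\varepsilon/2,\varepsilon/2+\lambda]$, and $v$ grows in steps of at most $\lambda$. So the process stops with $v<\varepsilon/2$, and both sides are nonempty.

The cut edges form a bipartite graph. Split each of its vertices into vertices of degree two and at most one vertex of degree one. Color the resulting paths and even cycles alternately red and blue. Each original vertex then lies on at most $((\frac12+\varepsilon)d_i+1)/2\le(\frac14+\varepsilon)d_i$ edges of each color.

Obtain $\mathbf P'$ by translating the points of $S$ by a generic vector, which may be arbitrarily short. Report the distances of $\mathbf P'$ on the red edges and those of $\mathbf P$ elsewhere. The data are wrong for $\mathbf P$ only on red edges, and wrong for $\mathbf P'$ only on blue edges. ∎

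## E Computational Complexity

**Proof of Lemma 3.3.** Write the costs as matrices $c_{ij}\in[0,1]^{L\times L}$ with $c_{ji}=c_{ij}^\top$. On $L^2(\pi;\mathbb R^L)$ define

$$(Qf)_i=\mathbb E_{j\sim\nu_i}\,c_{ij}f_j.$$

This operator is self-adjoint, and $\|Q\|\le L$. Encode a labeling by standard basis vectors $f_i$. Then $\|f\|=1$, and the average cost is $\langle f,Qf\rangle$. Put $\beta=\gamma/64$, $\alpha=\gamma/(16L)$, $q_0=\lceil2L^2/\beta^2\rceil$ and $\lambda=\lambda(G)$.

*There are few large eigenvalues.* Suppose $Q$ has $q$ eigenvalues of absolute value greater than $\beta$, and let $\Sigma$ be the diagonal matrix of their signs. Let $V_i\in\mathbb R^{L\times q}$ hold the values at $i$ of corresponding orthonormal eigenfunctions, so that $\mathbb E_\pi V_i^\top V_i=I_q$. Put $\Phi_i=V_i^\top V_i/\|V_i\|_F$, with $\Phi_i=0$ if $V_i=0$.

For every matrix $Y$ we have $\langle Y,\mathbb E_\pi\Phi_i\rangle\le\mathbb E_\pi\|V_iY\|_F\le\|Y\|_F$. So $\|\mathbb E_\pi\Phi_i\|_F\le1$. Also $\mathbb E_\pi\|\Phi_i\|_F^2\le q$. By Cauchy–Schwarz and the definition of $\lambda$,

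$$\begin{aligned}q\beta&\le\mathbb E_\mu\langle c_{ij},V_i\Sigma V_j^\top\rangle\le L\,\mathbb E_\mu\|V_i\Sigma V_j^\top\|_F\\&\le L\big(\mathbb E_\mu\|V_i\|_F\|V_j\|_F\big)^{1/2}\big(\mathbb E_\mu\langle\Sigma\Phi_i\Sigma,\Phi_j\rangle\big)^{1/2}\le L\sqrt{q(1+\lambda q)}.\end{aligned}$$

If $\lambda\le\beta^2/(2L^2)$, this gives $q\le q_0$.

*Reduction to constant dimension.* Randomized subspace iteration with $O(\log(nL))$ steps produces an orthogonal projector $\Pi$ of rank at most $2q_0$ such that

$$\mathbb E\|(I-\Pi)Q\|\le2\sigma_{q_0+1}(Q)\le2\beta,$$

by [HMT11, Theorem 1.2]. If $nL<2q_0$, take $\Pi=I$ instead. With probability at least $3/4$ we have $\|Q-\Pi Q\Pi\|\le16\beta$. Any two labelings $f,f^*$ then differ in cost by at most $32\beta+2L\|\Pi f-\Pi f^*\|$. So it suffices to find $f$ with $\|\Pi f-\Pi f^*\|\le4\alpha$ for an optimal labeling $f^*$.

*Enumeration and rounding.* Let $v$ range over an $\alpha$-net of the unit ball in the range of $\Pi$. For each $v$, minimize $\|\Pi\bar f-v\|^2$ over fractional labelings $\bar f$ to additive accuracy $\alpha^2$. The Frank–Wolfe method does this in $O(\alpha^{-2})$ steps [Jag13], and each step separates over the vertices. Round each $\bar f_i$ independently to a label, and return the best labeling found.

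For the net point nearest to $\Pi f^*$, we have $\|\Pi\bar f-\Pi f^*\|\le3\alpha$. The rounding error satisfies

$$\mathbb E\|\Pi(f-\bar f)\|^2\le2q_0\max_i\pi_i\le2q_0\lambda.$$

If $\lambda\le\alpha^2/(8q_0)$, the rounding error is at most $\alpha$ with probability at least $3/4$. The total success probability is at least $1/2$, and the total cost is $O_{L,\gamma}(m\log n)$. ∎

**The bound (4).** The residuals in a sweep are affine in $(z,\,h+\|z\|^2)$. For a fixed half of the neighbors, minimizing the largest absolute residual is a linear program in $k+2$ variables. Its optimum is attained on a minimal face, which is an affine subspace defined by at most $k+2$ of the $2d_i$ possible constraints.

Enumerating these subspaces, and evaluating one point of each, costs $O_r(d_i^{r+3})$ operations per vertex. A sweep therefore costs $O_r(m\,d_{\max}^{r+2})$ operations.

There are at most $(\ell+1)^r$ guesses and at most $\ell$ passages per guess. Each passage uses at most one sweep and $O_r(\log(n\ell))$ calls to Lemma 3.3. Adding the $J=O(\log n)$ final sweeps gives (4).
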